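\documentclass[12pt,amsmath]{revtex4}
\usepackage{amssymb}

\newcommand\bA{{\bf A}}
\newcommand\bB{{\bf B}}
\newcommand\bD{{\bf D}}
\newcommand\bG{{\bf G}}
\newcommand\bH{{\bf H}}
\newcommand\bM{{\bf M}}
\newcommand\bN{{\bf N}}
\newcommand\bO{{\bf O}}
\newcommand\bQ{{\bf Q}}
\newcommand\bR{{\bf R}}
\newcommand\bW{{\bf W}}
\newcommand\bZ{{\bf Z}}
\newcommand\btheta{\boldsymbol{\theta}}
\newcommand\diag{\mathop{\rm diag}}
\newcommand\av[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Lyapunov exponents of finite-correlation time isotropic systems:
a counterexample to the diagonal formula and a version for small Kubo numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $\partial_t x=\bA(t)x$ with a stationary continuous isotropic $d\times d$ matrix process $\bA$. Il'yn, Kopyev, Sirota and Zybin proposed exact formulas for its Lyapunov and generalized Lyapunov exponents in terms of the rate function of the diagonal of $\bA$. We show that these formulas are false in every dimension $d\ge2$, already for a Gaussian process, and that the rate function does not determine the Lyapunov exponents. We then give an elementary proof of an approximate version, with error bounds, for processes with a finite range of dependence, an exponential moment and a small Kubo number. For bounded processes the estimate covers moments of all orders.
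\end{abstract}

\maketitle

\section{Introduction}

Linear equations with random coefficients describe the stretching of material elements in a random flow, and hence turbulent mixing and the kinematic dynamo \cite{FGV}. For isotropic noise with finite correlation time, exact growth rates were proposed in \cite{IKSZ} on the basis of a functional integral. Our aim was a simpler proof of that result. \emph{No proof at full strength is possible, because the result is false as stated.} We give a counterexample, and then prove a weaker, corrected statement by elementary means.

Let $\bA(t)$ be a stationary ergodic continuous process in real $d\times d$ matrices, with $\av{\|\bA\|}<\infty$. Here $\av{\cdot}$ is the expectation, and $\|\cdot\|$ and $|\cdot|$ are the Frobenius and Euclidean norms. The process is isotropic: $\bO\bA(\cdot)\bO^T$ has the same law as $\bA(\cdot)$ for every $\bO\in O(d)$. The evolution matrix solves
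\begin{equation}\label{Q}
\partial_t\bQ=\bA\bQ,\qquad \bQ(0)={\bf 1}.
\end{equation}
Define $D_k(t)>0$ by $D_1\cdots D_k=|\bQ e_1\wedge\dots\wedge\bQ e_k|$. The Lyapunov exponents (LE) and generalized Lyapunov exponents (GLE) are
\begin{equation}\label{def}
\lambda_k=\lim_{T\to\infty}\frac1T\ln D_k(T),\qquad
w(\eta)=\lim_{T\to\infty}\frac1T\ln\av{D_1^{\eta_1}(T)\cdots D_d^{\eta_d}(T)} .
\end{equation}
For the vector of diagonal elements $\alpha=\diag\bA$ we put
$$
w_\alpha(\eta)=\lim_{T\to\infty}\frac1T\ln\av{\exp\int_0^T\eta\cdot\alpha\,dt}.
$$
We read the limits defining $w$ and $w_\alpha$ as upper limits, so their existence need not be assumed. The proofs apply equally to lower limits.

By the Oseledets theorem \cite{Oseledets} and isotropy, the LE exist almost surely and are not random. Since $|\ln D_k(T)|\le\int_0^T\|\bA\|dt$ (see (\ref{first}) below), the convergence also holds in the mean. Jensen's inequality then gives
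\begin{equation}\label{Jensen}
w(\eta)\ge\eta\cdot\lambda .
\end{equation}

The main claim of \cite{IKSZ} concerns processes that satisfy the large deviation principle and have regular fast-decaying cumulants. It states that
\begin{equation}\label{claim}
w(\eta)=w_\alpha(\eta+\rho)-w_\alpha(\rho),\qquad
\lambda_k=\frac{\partial w_\alpha}{\partial\eta_k}(\rho),\qquad
\rho_k=\frac{d+1}2-k
\end{equation}
($\rho$ is called $\eta_0$ there). In particular, the exponents would depend only on the rate function of $\alpha$, whose Legendre transform is $w_\alpha$. Earlier forms of (\ref{claim}) appear in \cite{ISZ}.

For Gaussian white noise, (\ref{claim}) is classical \cite{LeJan,Newman,BF}. One of its consequences is true for all isotropic processes: $w(\eta-\rho)$ is symmetric in $\eta_1,\dots,\eta_d$ \cite{SIKZ}. This is a form of Harish-Chandra's symmetry of spherical functions \cite{Helgason}. On the other hand, studies of two-dimensional flows found that $\lambda_1$ saturates when the correlation time grows at fixed amplitude \cite{CFKL,MV}. Our counterexample rests on this known effect, although we have not seen its conflict with (\ref{claim}) pointed out.

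\subsection{Results}

{\bf 1.} \emph{For every $d\ge2$, both formulas in (\ref{claim}) fail for a Gaussian process that satisfies all the assumptions of \cite{IKSZ}.}

For the positive results we assume that $\av{\bA}=0$ and that, for some $\sigma,\tau>0$ and all $t$,
\begin{equation}\label{H}
\{\bA(s)\}_{s\le t}\ \mbox{ and }\ \{\bA(s)\}_{s\ge t+\tau}\ \mbox{ are independent},\qquad
\av{e^{\|\bA(t)\|/\sigma}}\le3 .
\end{equation}
Zero mean is no restriction: the mean is a scalar matrix, and subtracting it changes both sides of (\ref{claim}) equally. Condition (\ref{H}) is a restriction not made in \cite{IKSZ}. We call $\kappa=\sigma\tau$ the Kubo number, and write
$$
\Delta(\eta)=w(\eta)-w_\alpha(\eta+\rho)+w_\alpha(\rho),\qquad
p(\eta)=\int_0^\tau\av{(\eta\cdot\alpha(0))(\eta\cdot\alpha(s))}ds .
$$
Thus $\Delta$ is the error of (\ref{claim}), and $p$ is the second-cumulant term of $w_\alpha$. Constants $C$, and those implied by $O(\cdot)$, depend only on $d$.

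{\bf 2.} \emph{For a centered process satisfying (\ref{H}),}
\begin{gather}
|\Delta(\eta)|\le C\sigma\kappa^2(1+|\eta|)^3\qquad\mbox{if }\ 8\kappa(|\eta|+|\rho|)\le1,\label{R-GLE}\\
\Bigl|\lambda_k-\frac{\partial p}{\partial\eta_k}(\rho)\Bigr|\le C\sigma\kappa^2 .\label{R-LE}
\end{gather}

{\bf 3.} \emph{If in addition $\|\bA\|\le\sigma$, then for all $\eta\in\mathbb{R}^d$}
\begin{equation}\label{R-all}
|\Delta(\eta)|\le C\sigma(1+|\eta|)\min\bigl\{\kappa^2(1+|\eta|)^2,\ \sqrt\kappa\,\bigr\}.
\end{equation}
This includes the non-Gaussian range $|\eta|\sim1/\kappa\gg1$. There every cumulant term of $w_\alpha$ has the same scale $1/\tau$, while the error is $O(\sqrt\kappa/\tau)$.

{\bf 4.} \emph{For every $d\ge2$ there are centered processes satisfying (\ref{H}), with arbitrarily small $\kappa$, such that $\bA(t)$ and $\bA(-t)$ have the same rate function while their exponents $\lambda_1$ differ by at least $\sigma\kappa^2/C$.} Hence no formula in terms of the rate function, even that of the whole matrix, can improve the order of the error in (\ref{R-LE}).

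Result 2 comes from one algebraic identity and a second-order Taylor expansion, in the manner of the classical limit theorems for random equations \cite{Khas,PV}. Result 3 adds the freezing argument of averaging theory \cite{Freidlin}. We also use the known fact that independent isotropic factors give independent increments of $\ln D_k$ \cite{Newman}. No functional integral or Jacobian is needed.

Section \ref{s-gauss} gives the counterexample. Sections \ref{s-one} and \ref{s-multi} prepare a scalar estimate and the derivatives of $D_k$, and Section \ref{s-iso} proves Results 2 and 3. The Conclusion treats $\delta$-correlated noise. Result 4 is proved in the Appendix.

\section{Gaussian process}\label{s-gauss}

Fix a smooth function $h$ supported in $(0,1)$ with $\int h=1$. With independent two-sided standard Wiener processes $W_{ij}$, put
$$
A_{ij}(t)=\frac1\tau\int h\Bigl(\frac{t-s}\tau\Bigr)dW_{ij}(s).
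$$
This process is smooth, stationary, isotropic and Gaussian, with range of dependence $\tau$. Its only non-zero cumulant is
$$
\av{A_{ij}(t)A_{kl}(t')}=\delta_{ik}\delta_{jl}\Phi(t-t'),\qquad
\int\Phi=1,\qquad \Phi(0)=\frac1\tau\int h^2,
$$
where $\Phi$ is smooth, even and compactly supported. It is the case $a=c=0$, $b=1$ of the Gaussian example in \cite{IKSZ}.

The matrix $T^{-1}\int_0^T\bA\,dt$ has independent centered Gaussian entries of variance $(1+o(1))/T$. So the large deviation principle holds with rate function $\|\cdot\|^2/2$, and $w_\alpha(\eta)=|\eta|^2/2$. For every $\tau$, (\ref{claim}) therefore predicts
\begin{equation}\label{predict}
\lambda_1=\rho_1=\frac{d-1}2,\qquad w(-\rho_1e_1)=-\frac{\rho_1^2}2 .
\end{equation}
But (\ref{Q}) implies $\partial_t\ln|\bQ e_1|\le\|\bA\|$, and hence
$$
\lambda_1\le\av{\|\bA\|}\le d\sqrt{\Phi(0)} .
$$
Take $\tau>64\int h^2$. Then $\lambda_1<d/8\le\rho_1/2$, and (\ref{Jensen}) gives $w(-\rho_1e_1)\ge-\rho_1\lambda_1>-\rho_1^2/2$. Both predictions (\ref{predict}) fail, which proves Result 1.

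We comment on the source of the discrepancy; the comment is not used below. In \cite{IKSZ} the rate function is identified, up to a constant, with the Lagrangian density on constant paths. This discards fluctuations on the time scale $\tau$. Their contribution to the logarithm of the functional integral is of the same order $T$ as the retained term, and it can depend on $\eta$.

\section{One-dimensional estimate}\label{s-one}

In Sections \ref{s-one}--\ref{s-iso} the process is centered and satisfies (\ref{H}). Consider the scalar equation
$$
\partial_tF=\xi(t)F\quad(t>0),\qquad F(t)=1\quad(t\le0),
$$
where $\xi(t)$ is determined by $\{\bA(s)\}_{s\le t}$ and $|\xi(t)|\le r\|\bA(t)\|$, with $8\kappa r\le1$. Put $m(t)=\av{F(t)}$. We show that $m$ is locally bounded and that, for every $Y\ge0$ determined by $\{\bA(s)\}_{s\ge t}$,
\begin{equation}\label{dec}
\av{F(t)Y}\le2\,m(t)\av{Y^2}^{1/2}.
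\end{equation}

This is clear for $t\le0$. Assume it at time $t-\tau$, and let $\av{\cdot}_*$ be the average with weight $F(t-\tau)/m(t-\tau)$. The ratio $F(t)/F(t-\tau)$ lies between $V^{-1}$ and $V$, where
$$
V=\exp\Bigl(r\int_{t-\tau}^t\|\bA\|ds\Bigr).
$$
By Jensen's inequality, $\av{V^8}\le\av{e^{8r\tau\|\bA(0)\|}}\le3$. So the assumption gives $\av{V^4}_*\le2\sqrt3<4$, and in particular $m(t)\le2m(t-\tau)$. Also $\av{Y^2}_*=\av{Y^2}$, since $Y$ is independent of $F(t-\tau)$. The Jensen and Cauchy--Schwarz inequalities now yield
$$
\frac{\av{F(t)Y}}{m(t)}\le\frac{\av{VY}_*}{\av{V^{-1}}_*}\le\av{VY}_*\av{V}_*
\le\av{V^2}_*\av{Y^2}^{1/2}\le2\av{Y^2}^{1/2}.
$$
Induction in steps of $\tau$ proves (\ref{dec}).

Taking $Y=\|\bA(t)\|$, we get $|m'|\le Cr\sigma m$ almost everywhere. Therefore
\begin{equation}\label{slow}
m(u)=m(t)\bigl(1+O(\kappa r)\bigr)\qquad\mbox{for }|t-u|\le2\tau .
\end{equation}

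\section{Multi-dimensional equation}\label{s-multi}

\subsection{Iwasawa decomposition}

Write an invertible matrix as $\bG=\bR\bD\bZ$, with $\bR$ orthogonal, $\bD$ positive diagonal, and $\bZ$ upper triangular with unit diagonal. For $\bG=\bQ$ the entries of $\bD$ are the $D_k$ of (\ref{def}). Put
$$
\ell(\bG)=(\ln D_1,\dots,\ln D_d),\qquad f(\bG)=e^{\eta\cdot\ell(\bG)} .
$$
We have $\bH\bG=\bR(\bR^T\bH\bR)\bD\bZ$, and the diagonals of upper triangular matrices multiply. Hence
\begin{equation}\label{cocycle}
\ell(\bH\bG)=\ell(\bR^T\bH\bR)+\ell(\bG).
\end{equation}

\subsection{Derivatives of the Iwasawa components}

For a smooth function $g$, let $\nabla_\bB\, g(\bG)=\partial_s\, g(e^{s\bB}\bG)|_{s=0}$. This is linear in $\bB$, and $\partial_t\,g(\bQ(t))=\nabla_{\bA(t)}g(\bQ(t))$. Differentiating $\bG=\bR\bD\bZ$ gives
$$
\bR^T\bB\bR=\bR^T\nabla_\bB\bR+\bigl(\nabla_\bB(\bD\bZ)\bigr)(\bD\bZ)^{-1}.
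$$
The first term on the right is antisymmetric, and the second is upper triangular with diagonal $\nabla_\bB\ell$. Thus
\begin{equation}\label{first}
\nabla_\bB\ell=\diag(\bR^T\bB\bR),\qquad \nabla_\bB\bR=\bR\,\btheta(\bR^T\bB\bR),
\end{equation}
where $\btheta(\bB)$ is the antisymmetric matrix that agrees with $\bB$ below the diagonal.

By (\ref{cocycle}), a derivative of $\ell$ at $\bG$ in the directions $\bB_i$ equals the same derivative at ${\bf 1}$ in the directions $\bR^T\bB_i\bR$. So, for $1\le n\le4$ and all $\bG$,
\begin{equation}\label{bounds}
\begin{split}
|\nabla_{\bB_1}\cdots\nabla_{\bB_n}\ell|&\le C\,\|\bB_1\|\cdots\|\bB_n\|,\\
|\nabla_{\bB_1}\cdots\nabla_{\bB_n}f|&\le C|\eta|(1+|\eta|)^{n-1}f\,\|\bB_1\|\cdots\|\bB_n\| .
\end{split}
\end{equation}

\section{Isotropic systems}\label{s-iso}

\subsection{Origin of the shift}

Let $(\bB,\bB')$ be a square-integrable pair of random matrices whose law is invariant under simultaneous conjugation by $O(d)$. Put $q(\eta)=\av{(\eta\cdot\diag\bB)(\eta\cdot\diag\bB')}$. We show that, for every fixed $\bG$,
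\begin{equation}\label{shift}
\av{\nabla_\bB\nabla_{\bB'}f(\bG)}=\bigl(q(\eta+\rho)-q(\rho)\bigr)f(\bG).
\end{equation}

By (\ref{cocycle}) and isotropy it suffices to take $\bG={\bf 1}$. Like every isotropic tensor of rank four, the correlator has the form
$$
\av{B_{ij}B'_{kl}}=-a\,\delta_{ij}\delta_{kl}+b\,\delta_{ik}\delta_{jl}+c\,\delta_{il}\delta_{jk},
$$
so $q(\eta)=(b+c)|\eta|^2-a(\sum_k\eta_k)^2$. From (\ref{first}),
$$
\nabla_\bB\nabla_{\bB'}\ell_k({\bf 1})=[\bB',\btheta(\bB)]_{kk}
=\sum_{j>k}(B'_{kj}+B'_{jk})B_{jk}-\sum_{j<k}(B'_{kj}+B'_{jk})B_{kj}.
$$
Each summand has mean $b+c$. The first sum has $d-k$ terms and the second has $k-1$, so the total mean is $2(b+c)\rho_k$. Therefore
$$
\av{\nabla_\bB\nabla_{\bB'}f({\bf 1})}=q(\eta)+2(b+c)\,\rho\cdot\eta .
$$
Since $\sum_k\rho_k=0$, this is (\ref{shift}).

\subsection{Small Kubo number}

Let $8\kappa|\eta|\le1$. By (\ref{first}), Section \ref{s-one} applies to $F(t)=f(\bQ(t))$ with $r=|\eta|$. For $t\ge2\tau$, two applications of the fundamental theorem of calculus give
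\begin{align*}
F'(t)=\nabla_{\bA(t)}f(\bQ(t))={}&\nabla_{\bA(t)}f(\bQ(t-\tau))
+\int_{t-\tau}^tds\,\nabla_{\bA(s)}\nabla_{\bA(t)}f(\bQ(t-2\tau))\\
&+\int_{t-\tau}^tds\int_{t-2\tau}^sdu\,\nabla_{\bA(u)}\nabla_{\bA(s)}\nabla_{\bA(t)}f(\bQ(u)).
\end{align*}
In the first two terms the directions of differentiation are independent of the point $\bQ$. So the first term has mean zero. By (\ref{shift}), the second has mean $P\,m(t-2\tau)$, where
$$
P=p(\eta+\rho)-p(\rho)=O\bigl(\sigma\kappa|\eta|(1+|\eta|)\bigr).
$$
For the third term we use (\ref{bounds}), and then (\ref{dec}) at time $u$ with $Y=\|\bA(u)\|\,\|\bA(s)\|\,\|\bA(t)\|$. The mean of the integrand is at most $C\sigma^3|\eta|(1+|\eta|)^2m(u)$ in absolute value.

By (\ref{slow}), we conclude that $m'/m=P+O(\sigma\kappa^2|\eta|(1+|\eta|)^2)$. Integration in time gives
\begin{equation}\label{main}
w(\eta)=p(\eta+\rho)-p(\rho)+O\bigl(\sigma\kappa^2|\eta|(1+|\eta|)^2\bigr).
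\end{equation}

For $\mu\ne0$ the scalar process $\mu\cdot\alpha/|\mu|$ also satisfies (\ref{H}). We apply (\ref{main}) to it, with $d=1$, zero shift and exponent $|\mu|$:
$$
w_\alpha(\mu)=p(\mu)+O\bigl(\sigma\kappa^2(1+|\mu|)^3\bigr),\qquad 8\kappa|\mu|\le1 .
$$
Taking $\mu=\eta+\rho$ and $\mu=\rho$ and comparing with (\ref{main}), we obtain (\ref{R-GLE}).

Finally, insert (\ref{main}) into (\ref{Jensen}) with $\eta=\pm se_k$, divide by $s$, and let $s\downarrow0$. This gives (\ref{R-LE}) and completes the proof of Result 2.

\subsection{Moments of arbitrary order}

Now let $\|\bA\|\le\sigma$. Then $w$ and $w_\alpha$ are Lipschitz with constant $\sigma$, so $|\Delta|\le2\sigma|\eta|$. It is therefore enough to prove (\ref{R-all}) for $\kappa$ below a small constant depending on $d$. If $1+|\eta|\le\kappa^{-3/4}$, then (\ref{R-GLE}) applies and coincides with (\ref{R-all}). It remains to show that $|\Delta|\le C\sigma\sqrt\kappa\,(1+|\eta|)$ when $1+|\eta|>\kappa^{-3/4}$.

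Divide time into blocks of length $L=\tau/\sqrt\kappa$. Let $\bR_j$ be the orthogonal factor of $\bQ(jL)$, and put
$$
y_j=\int_{jL+\tau}^{(j+1)L}\diag(\bR_j^T\bA\bR_j)\,dt,\qquad
z_j=\int_{jL+\tau}^{(j+1)L}\alpha\,dt .
$$
The history up to time $jL$ determines $\bR_j$ and $y_0,\dots,y_{j-1}$. Given this history, $y_j$ has the law of $z_0$, by (\ref{H}), isotropy and stationarity. Hence $(y_j)$ and $(z_j)$ are i.i.d.\ sequences with the same law.

By (\ref{first}), $\|\partial_t\bR\|\le\sqrt2\,\sigma$. So the increment of $\ell(\bQ)$ over the $j$th block differs from $y_j$ by at most $\sigma\tau+C\sigma^2L^2=O(\kappa)$. The integral of $\alpha$ over that block differs from $z_j$ by at most $\kappa$. Consequently
$$
|w(\eta)-w_\alpha(\eta)|\le C|\eta|\kappa/L=C\sigma\sqrt\kappa\,|\eta| .
$$
The Lipschitz bound now gives $|\Delta|\le C\sigma(\sqrt\kappa\,|\eta|+1)$. Since $\sqrt\kappa\,(1+|\eta|)\ge1$ in the remaining range, Result 3 follows.

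\section{Conclusion. The $\delta$-processes}

At finite correlation time, (\ref{claim}) is not an identity. Under (\ref{H}) it is an approximation for small Kubo numbers, with the errors (\ref{R-GLE})--(\ref{R-all}). We finish with the case of zero correlation time.

For Gaussian white noise, (\ref{shift}) recovers the classical exact result at once. Let $d\bQ=d\bW\circ\bQ$, where $\bW$ is a centered isotropic matrix Wiener process. The generator is $\frac12\av{\nabla_\bB\nabla_\bB}$ with $\bB=\bW(1)$, and $w_\alpha=q/2$. By It\^o's formula,
$$
df=\bigl(w_\alpha(\eta+\rho)-w_\alpha(\rho)\bigr)f\,dt+f\,\eta\cdot\diag(\bR^Td\bW\,\bR).
$$
This linear equation has bounded coefficients, so the last term has mean zero. This proves the first formula in (\ref{claim}), and (\ref{Jensen}) gives the second.

For non-Gaussian white noise the formula can fail. Let $d=2$ and $\bA=\sum_j\bB_j\delta(t-t_j)$, where the $t_j$ are Poisson times of unit rate. The $\bB_j$ are independent isotropic symmetric matrices with eigenvalues $\pm s$, and each kick multiplies $\bQ$ by $e^{\bB_j}$. Since $\av{|e^{\bB_j}u|^2}=\cosh2s$ for every unit vector $u$, we have $w(2,0)=\cosh2s-1$. On the other hand, $w_\alpha(\mu)=I_0(s(\mu_1-\mu_2))-1$, where $I_0$ is the modified Bessel function. So (\ref{claim}) predicts $w(2,0)=I_0(3s)-I_0(s)$, which grows faster as $s\to\infty$.

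\section*{Appendix: Time reversal changes the Lyapunov exponent}

Here we prove Result 4. Fix a smooth function $h$ supported in $(0,\frac13)$ with $\int h=1$. Put $\bM=e_1e_1^T-e_2e_2^T$ and $\bN=e_1e_2^T$. For small $\epsilon>0$ define a pulse $\bB$ and a process $\bA$ by
$$
\bB(t)=\epsilon\bigl(h(t)\bM+h(t-\tfrac13)\bN-h(t-\tfrac23)\bM\bigr),\qquad
\bA(t)=\sum_j\bO_j\bB(t-t_j)\bO_j^T .
$$
Here the $t_j$ are Poisson times of unit rate, and the $\bO_j$ are independent and uniform on $O(d)$. The process is smooth, stationary and isotropic, with smooth compactly supported cumulants. It is centered because $\bB$ is traceless. The norm $\|\bA(t)\|$ is at most $C\epsilon$ times a Poisson variable of mean one, so (\ref{H}) holds with $\tau=1$ and $\sigma$ a constant multiple of $\epsilon$.

For every matrix $\bH$, the exponential formula for Poisson processes gives
$$
\lim_{T\to\infty}\frac1T\ln\av{\exp\int_0^T{\rm tr}(\bH\bA)\,dt}
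=\av{e^{\epsilon\,{\rm tr}(\bH\bO_1\bN\bO_1^T)}}-1 .
$$
This limit is finite and smooth in $\bH$, so the large deviation principle holds by the G\"artner--Ellis theorem \cite{DZ}. By stationarity, $\int_0^T\bA(-t)dt$ and $\int_0^T\bA(t)dt$ have the same law. Thus the two processes have the same rate function.

The evolution matrix of the pulse $\bB$ is
$$
e^{-\epsilon\bM}e^{\epsilon\bN}e^{\epsilon\bM}={\bf 1}+s\bN,\qquad s=\epsilon e^{-2\epsilon}.
$$
For the reversed pulse it has the same form with $s=\epsilon e^{2\epsilon}$. With $u$ uniform on the unit sphere, the mean of $\ell_1$ for one randomly rotated pulse is
$$
\gamma(s)=\frac12\av{\ln(1+2su_1u_2+s^2u_2^2)}=\frac{s^2}{2(d+2)}+O(s^4).
$$
We used that $\gamma$ is even, $\av{u_2^2}=1/d$ and $\av{u_1^2u_2^2}=1/(d(d+2))$.

To account for overlaps, split the times $t_j$ into clusters at all gaps longer than one. Let $\bG$ be the evolution matrix of a cluster of $n$ pulses with given times. The integral of $\|\bA\|$ over the cluster is $O(n\epsilon)$. So the Taylor expansion and (\ref{bounds}) give
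$$
\ell_1(\bG)=\sum_{k=1}^3\ \int\limits_{s_1<\dots<s_k}\nabla_{\bA(s_1)}\cdots\nabla_{\bA(s_k)}\ell_1({\bf 1})\,ds_1\cdots ds_k+O(n^4\epsilon^4),
$$
with integration over the cluster. Expand each $\bA(s_i)$ as a sum of pulses. A term of degree at most three that involves different pulses contains one of them exactly once, and so has mean zero. The remaining terms are those of the $n$ pulses taken separately. Hence the average of $\ell_1(\bG)$ over the rotations is $n\gamma(s)+O(n^4\epsilon^4)$.

The matrices $\bG$ of successive clusters are i.i.d.\ and isotropic. By (\ref{cocycle}), the increments of $\ell_1(\bQ)$ over successive clusters are then i.i.d.\ with the law of $\ell_1(\bG)$. The size $n$ is geometric, with a law independent of $\epsilon$, and clusters occur at the rate $1/\av n$. The law of large numbers gives $\lambda_1=\gamma(s)+O(\epsilon^4)$. The same argument applies to the reversed process, so
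$$
\lambda_1[\bA(-t)]-\lambda_1[\bA(t)]=\frac{4\epsilon^3}{d+2}+O(\epsilon^4).
$$
Since $\sigma\kappa^2$ is a constant multiple of $\epsilon^3$, Result 4 follows.

\end{document}
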